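\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\dbR{\mathbb{R}}
\def\BA{{\bf A}}
\def\BC{{\bf C}}
\def\cI{{\cal I}}
\def\cO{{\cal O}}
\def\cN{{\cal N}}
\def\cB{{\cal B}}
\def\cW{{\cal W}}
\def\lan{\langle}
\def\ran{\rangle}
\def\e{\varepsilon}

\begin{document}

\title{\bf The Critical Control Weight of a Deterministic\\ Affine-Quadratic Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an affine-quadratic optimal control problem with unconstrained controls, state-dependent coefficients and semi-convex costs. We ask how large the weight of the control must be for the value function to be $C^2$, and the quasi-Riccati equation to be solvable, on $[0,T]$. For smooth systems with bounded derivatives and bounded iterated brackets with the drift, the critical weight for the worst normalized Lipschitz cost lies between $W(T)$ and $e^{o(T)}(1+W(T))$. Here $W(T)$ is the supremum of the norms of the controllability Gramians along uncontrolled trajectories. For systems with only $k$ bounded derivatives, and the same costs, we find the best exponential rate that the growth rates of the uncontrolled flow can guarantee. Costs of quadratic growth are treated under decay conditions on the nonlinearities. For them, a weight of order $e^{(2\Lambda+\eta)T}$, $\eta>0$, suffices if the flow expands at rate at most $\Lambda\ge0$, and a weight independent of $T$ suffices if it contracts exponentially.
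\end{abstract}

\section{Introduction.}

We are concerned with the control system
\begin{equation}\label{state}
\left\{\begin{array}{l}
\dot X(s)=A(s,X(s))+B(s,X(s))u(s),\qquad s\in[t,T],\\[1mm]
X(t)=x,\end{array}\right.
\end{equation}
where $X(s)\in\dbR^n$ and $u(s)\in\dbR^m$, and with the cost
\begin{equation}\label{cost}
J(t,x;u)=\int_t^T\Big[Q(s,X)+\lan S(s,X),u\ran+\frac\rho2\lan R(s,X)u,u\ran\Big]ds+G(X(T)).
\end{equation}
The matrix $R(t,x)$ is positive definite, and the number $\rho>0$ will be called the {\it control weight}. A control $u\in L^2(t,T;\dbR^m)$ is admissible if (\ref{state}) has a solution on $[t,T]$.

\medskip

\noindent{\bf Problem (AQ).} Given $(t,x)\in[0,T)\times\dbR^n$, minimize $J(t,x;u)$ over all admissible controls.

\medskip

The infimum is denoted by $V(t,x)$, and $V(T,\cdot)=G$. Gradients of scalar functions are written as columns. Put
$$b=BR^{-1/2},\qquad\sigma=R^{-1/2}S,\qquad H(t,x,p)=\lan p,A\ran+Q-\frac1{2\rho}|b^Tp+\sigma|^2 .$$
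The Hamilton-Jacobi-Bellman (HJB) equation is $V_t+H(t,x,V_x)=0$. Differentiating it formally, one finds for $P=V_x$ the {\it quasi-Riccati equation}
\begin{equation}\label{QR}
P_t+P_xH_p(t,x,P)+H_x(t,x,P)=0\quad\hbox{on }[0,T]\times\dbR^n,\qquad P(T,x)=G_x(x).
\end{equation}
We call Problem (AQ) {\it classically solvable} if $V$ is a $C^2$ solution of the HJB equation on $[0,T]\times\dbR^n$, $P=V_x$ is the only $C^1$ solution of (\ref{QR}), and every initial pair has exactly one optimal control, given by the feedback
\begin{equation}\label{fb}
u(s)=-\rho^{-1}\big[R^{-1}(B^TP+S)\big](s,X(s)).
\end{equation}

Quasi-Riccati equations were used by You \cite{You} for linear systems with convex costs. Wang and Yong \cite{WY} allowed a nonlinear drift and semi-convex costs, and observed that a large control weight can make up for the lack of convexity. Their main result (Theorem 5.7 and Section 6 of \cite{WY}) assumes that $B$ and $R$ do not depend on $x$. It also assumes either that the drift is dissipative in the Euclidean norm or that the horizon is short. When $S=0$, the latter condition forces $T\sup|A_x|<1$, however large the weight is. These restrictions serve to prove the estimate
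\begin{equation}\label{YX}
|Y(s)|\le K(1+|X(s)|)
\end{equation}
for the adjoint variable. In \cite[Section 7]{WY} it is asked whether (\ref{QR}) is always solvable, whether (\ref{YX}) holds without the restrictions, and what happens when $B$ and $R$ depend on $x$.

For general problems, the link between smoothness of $V$ and the absence of conjugate points is developed in \cite{CF,CS,CFS}. Those criteria involve the extremals, which are not known in advance. Conditions on the data alone were given by Bansil and M\'esz\'aros \cite{BM}, for Hamiltonians with bounded second derivatives that become convex-concave after a linear canonical transformation. In our setting, already for constant $B,R$ and $S=0$, bounded second derivatives of $H$ force $A$ to be affine in $x$. For contracting systems, Smith and Bullo \cite{SB} gave conditions under which the forward-backward iteration for the optimality system is a contraction. For unstable systems, the appearance of several minima on long time windows is familiar in data assimilation \cite{PVT}.

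In this paper the horizon is arbitrary and all coefficients may depend on the state. Let $\rho^*(T)$ be the weight above which Problem (AQ) is classically solvable for all normalized costs on all horizons up to $T$. Let $W(T)$ be the supremum of the norms of the controllability Gramians of the system linearized along its {\it uncontrolled} trajectories. (Precise definitions are in Section 6.) Let $\Phi(s;t,x)$ be the Jacobian of the uncontrolled flow. Under the derivative bounds (H1)--(H2) of Section 2, we prove the following.

\medskip

(a) For Lipschitz costs, and smooth systems whose derivatives and iterated brackets with the drift are bounded,
$$W(T)\le\rho^*(T)\le K_\eta e^{\eta T}\big(1+W(T)\big)\qquad\hbox{for every }\eta>0$$
(Theorem \ref{T:gram}). No controllability is assumed. Thus an instability that the control does not excite to first order has no effect on the exponential growth of $\rho^*$.

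\smallskip

(b) For Lipschitz costs and systems with $k\ge2$ bounded derivatives, suppose that $\Phi$ and $\Phi b$ grow at exponential rates at most $\Lambda$ and $\lambda$, with $0\le\lambda\le\Lambda$. Then $\rho\ge K_\eta e^{(\beta+\eta)T}$ suffices, where
\begin{equation}\label{beta}
\beta=\lambda+\max\Big\{\lambda,\ \frac{\Lambda-\lambda}{k-1}\Big\}
\end{equation}
(Theorem \ref{T:k}). For every $k,\lambda,\Lambda$, this is the best exponent that is valid uniformly over such systems (Example \ref{E:sharp}).

\smallskip

(c) For costs of quadratic growth, with the decay of the nonlinearities required in (H1)--(H2), $\rho\ge K_\eta e^{(2\Lambda+\eta)T}$ suffices if $\Lambda\ge0$, and $\rho\ge K$ suffices if $\Lambda<0$ (Theorem \ref{T:quad}). For autonomous systems with uniformly controllable linearizations, this gives the exact exponential rate of $\rho^*$, and $\rho^*$ is bounded if and only if the flow contracts exponentially (Corollary \ref{C:auto}).

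\medskip

To our knowledge, matching upper and lower bounds of this kind were not known for nonlinear systems. We also show that, for coercive costs satisfying (H1), estimate (\ref{YX}) holds along optimal trajectories for all $T$ and $\rho$, although it can fail along other extremals.

Our method is to prove that the second variation of the cost is positive along every extremal. For (a) and (b), Gronwall's inequality is too crude, since it lets the second derivative of the state with respect to the control grow at the rate $\Lambda$. We instead bound the state itself by Alekseev's formula \cite{Al}, and then recover its derivatives by interpolation on a ball of controls that shrinks with time. Trading the growth of the highest derivative against the size of the domain is an idea of Yomdin \cite{Yo}, from the theory of volume growth.

Section 2 contains the hypotheses and the classical facts that we need. Section 3 treats an arbitrary weight. The upper bounds are proved in Sections 4 and 5. Section 6 gives the lower bounds and the Gramian law, and Section 7 lists some remaining questions.

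\section{Preliminaries.}

Throughout, $\omega$ denotes one of the two functions
$$\omega(x)\equiv1\quad\hbox{(Lipschitz costs)},\qquad\omega(x)=1+|x|\quad\hbox{(costs of quadratic growth)}.$$
We write $\|\cdot\|_p$ for the norm of $L^p(t,T;\dbR^m)$, and $\nu^+=\max\{\nu,0\}$. The letter $K$ stands for constants whose value may change. Our hypotheses are as follows.

\medskip

{\bf(H1)} The maps $A,B,Q,S,R,G$ are $C^2$, and $R$ is positive definite. For some $L\ge1$, on $[0,T]\times\dbR^n$,
\begin{gather}
|A(t,0)|,\ |A_x|,\ |b|,\ \omega|b_x|\le L,\label{S1}\\
|Q_x|,\ |G_x|,\ |\sigma|\le L\omega,\qquad|\sigma_x|\le L.\label{C1}
\end{gather}

{\bf(H2)} On $[0,T]\times\dbR^n$,
\begin{gather}
\omega|A_{xx}|,\ \omega^2|b_{xx}|\le L,\label{S2}\\
\omega|\sigma_{xx}|\le L,\qquad Q_{xx}\ge-LI,\qquad G_{xx}\ge-LI.\label{C2}
\end{gather}

There is no condition on the rank of $B$. For $\omega=1+|x|$ one may take, for instance, $B$ linear in $x$ and $R=(1+|x|^2)I$.

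Hypothesis (H1) is always in force. Replacing $u(s)$ by $R(s,X(s))^{1/2}u(s)$ gives a cost-preserving bijection between the admissible pairs of Problem (AQ) and those of the problem with dynamics $\dot X=A+bu$ and running cost $Q+\lan\sigma,u\ran+\frac\rho2|u|^2$. From now on we use this form. By (\ref{S1}), every $u\in L^1$ then has a trajectory $X(\cdot\,;t,x,u)$ on $[t,T]$, and $|X(s)|\le K(1+|x|+\|u\|_1)$.

Given $(t,x)$ and $u,v\in L^2$, let $X_j$ be the $j$-th derivative of $X(\cdot\,;t,x,u+zv)$ at $z=0$. With $b^i$ the columns of $b$, put $\BA=A_x+\sum_iu^ib^i_x$, evaluated along $X$. Then
$$\dot X_1=\BA X_1+bv,\qquad\dot X_2=\BA X_2+(A+bu)_{xx}[X_1,X_1]+2(b_xX_1)v,\qquad X_1(t)=X_2(t)=0.$$
The first and second derivatives of $J(t,x;u+zv)$ at $z=0$ are
\begin{align}
J'(v)&=\int_t^T\Big[\lan\rho u+\sigma,v\ran+\lan Q_x+\sigma_x^Tu,X_1\ran\Big]ds+\lan G_x,X_1(T)\ran,\label{J1}\\
\cI(v)&=\int_t^T\Big[\rho|v|^2+2\lan\sigma_xX_1,v\ran+(Q+\lan\sigma,u\ran)_{xx}[X_1,X_1]+\lan Q_x+\sigma_x^Tu,X_2\ran\Big]ds\label{J2}\\
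&\qquad+\lan G_{xx}X_1(T),X_1(T)\ran+\lan G_x,X_2(T)\ran.\notag
\end{align}
Let $Y$ solve the adjoint equation
\begin{equation}\label{adj}
\dot Y=-\BA^TY-Q_x-\sigma_x^Tu,\qquad Y(T)=G_x(X(T)).
\end{equation}
Integrating the derivatives of $\lan Y,X_1\ran$ and $\lan Y,X_2\ran$, we obtain $J'(v)=\int_t^T\lan\rho u+b^TY+\sigma,v\ran ds$ and, as in \cite[Sections 4--5]{WY},
\begin{equation}\label{J3}
\cI(v)=\int_t^T\Big[\rho|v|^2+2\lan\BC X_1,v\ran+\lan\BA_1X_1,X_1\ran\Big]ds+\lan G_{xx}X_1(T),X_1(T)\ran.
\end{equation}
Here $\BC=(b^TY+\sigma)_x$ and $\BA_1=\big(\lan Y,A+bu\ran+Q+\lan\sigma,u\ran\big)_{xx}$, with $Y$ and $u$ held fixed in the differentiation.

Hence $u$ is a critical point of $J(t,x;\cdot)$ exactly when $u=-\rho^{-1}(b^TY+\sigma)$. In that case $(X,Y)$ solves
\begin{equation}\label{ham}
\dot X=H_p(s,X,Y),\qquad\dot Y=-H_x(s,X,Y),\qquad X(T)=\xi,\quad Y(T)=G_x(\xi)
\end{equation}
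for some $\xi\in\dbR^n$. The maximal backward solution $(X(\cdot\,;\xi),Y(\cdot\,;\xi))$ of (\ref{ham}) is called an {\it extremal}. It is $C^1$ in $(s,\xi)$. For $\zeta\in\dbR^n$, the pair $(Z,\Pi)=(X_\xi\zeta,Y_\xi\zeta)$ is the unique solution of
\begin{equation}\label{jac}
\left\{\begin{array}{l}
\dot Z=\BA Z+bv,\qquad\dot\Pi=-\BA^T\Pi-\BA_1Z-\BC^Tv,\qquad\rho v+b^T\Pi+\BC Z=0,\\[1mm]
Z(T)=\zeta,\qquad\Pi(T)=G_{xx}(\xi)\zeta.\end{array}\right.
\end{equation}

The next three statements belong to the classical method of characteristics (see \cite{CF,CS}). We include their short proofs.

\begin{lemma}\label{L:jac}
Let an extremal exist on $[t,T]$, $t<T$, and let $\cI$ be its second variation on $[t,T]$.

{\rm(i)} If $\cI(v)>0$ for all $v\ne0$, then $X_\xi(t;\xi)$ is invertible.

{\rm(ii)} If $\cI\ge0$ and $X_\xi(t;\xi)$ is invertible, then $\cI(v)>0$ for all $v\ne0$.
\end{lemma}

\begin{proof}
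(i) Suppose that $Z(t)=0$ in (\ref{jac}), so that $Z=X_1$. We have
$$\frac d{ds}\lan\Pi,Z\ran=-\rho|v|^2-2\lan\BC Z,v\ran-\lan\BA_1Z,Z\ran .$$
Integration gives $\cI(v)=0$. So $v=0$, $Z=0$ and $\zeta=0$.

(ii) Let $\cI(v)=0$. Put $Z=X_1$, $\zeta=Z(T)$, and define $\Pi$ by its equation and terminal value in (\ref{jac}). The gradient of $\cI$ at its minimum point $v$ is $2(\rho v+b^T\Pi+\BC Z)$, so (\ref{jac}) holds. Then $X_\xi(t;\xi)\zeta=Z(t)=0$, whence $\zeta=0$ and $v=0$.
\end{proof}

\begin{lemma}\label{L:nec}
Let $P$ be a $C^1$ solution of $(\ref{QR})$. If an extremal exists on $[t,T]$, then $Y(t;\xi)=P(t,X(t;\xi))$ and $X_\xi(t;\xi)$ is invertible.
\end{lemma}

\begin{proof}
Let $\dot y=H_p(s,y,P(s,y))$ and $y(T)=\xi$. By (\ref{QR}), the pair $(y,P(\cdot\,,y))$ solves (\ref{ham}). It coincides with the extremal as long as it exists, and so it cannot blow up on $[t,T]$. Thus $X(t;\cdot)$ is, near $\xi$, a flow map of a $C^1$ vector field, and its Jacobian is invertible.
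\end{proof}

\begin{proposition}\label{P:suff}
Suppose that all extremals exist on $[0,T]$ and that, for all $(t,\xi)$, the matrix $X_\xi(t;\xi)$ is invertible and $|\xi|\le K(1+|X(t;\xi)|)$. Then Problem {\rm(AQ)} is classically solvable.
\end{proposition}

\begin{proof}
By Hadamard's theorem, a proper $C^1$ map of $\dbR^n$ into itself with everywhere invertible Jacobian is a diffeomorphism \cite{Go}. So $(t,\xi)\mapsto(t,X(t;\xi))$ is a $C^1$ diffeomorphism of $[0,T]\times\dbR^n$. Define $C^1$ functions $P$ and $U$ by
$$P(t,X(t;\xi))=Y(t;\xi),\qquad U(t,X(t;\xi))=z(t;\xi):=G(\xi)+\int_t^T\big(H-\lan Y,H_p\ran\big)ds.$$
By (\ref{ham}), $z_\xi-X_\xi^TY$ is constant in $t$, and it vanishes at $T$. Hence $U_x=P$, and then $U_t=-H(t,x,P)$. Therefore $U\in C^2$, and $P$ solves (\ref{QR}). By Lemma \ref{L:nec}, it is the only $C^1$ solution. For any $u\in L^2$, integrating $\frac d{ds}U(s,X(s))$ gives
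$$J(t,x;u)=U(t,x)+\frac\rho2\int_t^T\big|u(s)+\rho^{-1}(b^TP+\sigma)(s,X(s))\big|^2ds.$$
The closed-loop equation has a unique solution, namely the extremal through $(t,x)$. So $V=U$, and (\ref{fb}) gives the only optimal control.
\end{proof}

\section{Arbitrary Weights and the Adjoint Estimate.}

In this section $T$ and $\rho$ are arbitrary, constants may depend on them, and (H2) is not needed. We assume that, for some $c>0$ and all $(t,x,u)$,
\begin{equation}\label{coer}
J(t,x;u)-J(t,x;0)\ge c\|u\|_2^2-K\omega(x)^2 .
\end{equation}
For $\omega\equiv1$ this follows from (H1), because $|X(s;t,x,u)-X(s;t,x,0)|\le K\|u\|_2$. For $\omega=1+|x|$ it follows, by completing the square, from the assumption of \cite{WY} that $G$ and $(1-\e_0)Q-|\sigma|^2/(2\rho)$ are bounded below for some $\e_0\in(0,1)$.

\begin{lemma}\label{L:adj}
Let {\rm(H1)} and $(\ref{coer})$ hold. Then every initial pair has an optimal control. There is a constant $K_0$, independent of $(t,x)$, such that $|Y(s)|\le K_0\,\omega(X(s))$ along every optimal trajectory.
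\end{lemma}

\begin{proof}
A minimizing sequence is bounded in $L^2$. A subsequence converges weakly, and its trajectories converge uniformly. The limit is optimal by the weak lower semicontinuity of the norm.

An optimal control remains optimal on $[s,T]$ for $(s,X(s))$. So (\ref{coer}) gives $\|u\|_{L^2(s,T)}\le K\omega(X(s))$. If $\omega=1+|x|$, it follows that $|X(r)-X(s)|\le K\sqrt{r-s}\,\omega(X(s))$ for $r\ge s$. Thus $\omega(X(r))/\omega(X(s))\in[\frac12,\frac32]$ whenever $r-s$ is at most a fixed $h>0$. Iterating, this ratio lies in $[K^{-1},K]$ for all $r\in[s,T]$. The same is trivially true if $\omega\equiv1$. Consequently,
$$\int_s^T|\BA|\,dr\le LT+L\int_s^T\frac{|u|}{\omega(X)}\,dr\le K,\qquad|Y(T)|+\int_s^T|Q_x+\sigma_x^Tu|\,dr\le K\omega(X(s)).$$
Gronwall's inequality, applied to (\ref{adj}), completes the proof.
\end{proof}

The estimate does not extend to all extremals. Let $n=m=1$, $A=Q=S=0$, $B=R=1$, and
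$$G(x)=(1+x^2)\big[2+\sin\big(N\log(1+x^2)\big)\big],\qquad N\ge2+\frac\rho{2T}.$$
Then (H1), (H2) and (\ref{coer}) hold with $\omega=1+|x|$. The equation $G_x(\xi)=-\rho\xi/T$ has arbitrarily large roots. For each of them, $X(0;\xi)=0$ and $|Y(0;\xi)|=\rho|\xi|/T$.

Nevertheless, information on optimal trajectories is enough. To pass from their local isolation to global uniqueness, we look at a last point of non-uniqueness, in the manner of Klingenberg's lemma on the cut locus \cite{Kl}.

\begin{theorem}\label{T:iff}
Let {\rm(H1)} and $(\ref{coer})$ hold. The following are equivalent.

{\rm(i)} Problem {\rm(AQ)} is classically solvable.

{\rm(ii)} Equation $(\ref{QR})$ has a $C^1$ solution.

{\rm(iii)} At every optimal control of every initial pair, $\cI(v)>0$ for all $v\ne0$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Since $\cI\ge0$ at a minimum, Lemmas \ref{L:nec} and \ref{L:jac}(ii) show that (ii) implies (iii).

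Assume (iii). Optimal trajectories are extremals, and by Lemma \ref{L:adj} they satisfy
\begin{equation}\label{speed}
|\dot X|\le c_1(1+|X|)
\end{equation}
with a fixed $c_1$. Let $\cO(t,x)$ be the set of terminal points of the optimal trajectories from $(t,x)$, with $\cO(T,x)=\{x\}$. This set is nonempty and locally bounded. Its graph is closed. Indeed, along a convergent sequence in the graph the extremals are uniformly bounded, so they converge to an extremal and their costs converge. The limit is optimal because $V$, an infimum of continuous functions, is upper semicontinuous.

By Lemma \ref{L:jac}(i), the compact set $\cO(t,x)$ is discrete, say $\cO(t,x)=\{\xi_1,\dots,\xi_\ell\}$. The implicit function theorem gives continuous solutions $\xi_i(s,y)$ of $X(s;\xi)=y$, with values in disjoint neighborhoods of the points $\xi_i$ and unique there. They are defined on a convex relative neighborhood $\cN$ of $(t,x)$. After shrinking $\cN$, we have $\cO(s,y)\subseteq\{\xi_1(s,y),\dots,\xi_\ell(s,y)\}$ on $\cN$. The sets
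$$F_i=\{(s,y)\in\cN:\xi_i(s,y)\in\cO(s,y)\}$$
are closed in $\cN$ and cover it. The case $\ell=1$ shows that the set $\Sigma$ of pairs at which $\cO$ has at least two elements is closed.

Suppose that $\Sigma\ne\emptyset$. For large $C$, the compact set $D=\{(t,x):1+|x|\le Ce^{c_1t}\}$ meets $\Sigma$. Choose $(t,x)\in D\cap\Sigma$ with $t$ maximal. Then $t<T$ and $\ell\ge2$. For $s>t$ close to $t$, the points $(s,X(s;\xi_1))$ and $(s,X(s;\xi_2))$ belong to $F_1$ and $F_2$, respectively. By (\ref{speed}), the segment joining them lies in $D\cap\cN$. This segment is connected, so one of its points belongs to two of the sets $F_i$, and hence to $\Sigma$. This contradicts the choice of $t$.

Thus $\cO(t,x)=\{\xi(t,x)\}$ everywhere. The map $\xi(0,\cdot)$ is a local diffeomorphism, and it is proper by (\ref{speed}). Its range is open and closed, so it is $\dbR^n$. Every extremal therefore exists on $[0,T]$ and is optimal. Now Lemma \ref{L:jac}(i), (\ref{speed}) and Proposition \ref{P:suff} give (i).
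\end{proof}

Hence, under (H1) and (\ref{coer}), any condition that derives the positivity of $\cI$ from (\ref{YX}) can be used with the constant of Lemma \ref{L:adj}. Neither a short horizon nor dissipativity is required. We now turn to the size of the weight that makes $\cI$ positive. Condition (\ref{coer}) will no longer be assumed.

\section{Costs of Quadratic Growth.}

Let $\varphi(s;t,x)$ be the flow of $\dot X=A(s,X)$, and let $\Phi(s;t,x)=\varphi_x(s;t,x)$. Let $M\ge1$ and $\Lambda\in\dbR$ be such that
\begin{equation}\label{Lam}
|\Phi(s;t,x)|\le Me^{\Lambda(s-t)},\qquad0\le t\le s\le T,\quad x\in\dbR^n.
\end{equation}
This always holds with $M=1$ and $\Lambda=L$, but $\Lambda$ may be much smaller. Along a controlled trajectory, $\Psi(s,r)$ denotes the transition matrix of $\BA$. Both choices of $\omega$ are allowed in this section. All constants depend only on $L,M,\Lambda$ and the number $\nu$ below. In particular, they do not depend on $T$.

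\begin{lemma}\label{L:rob}
Let $(\ref{S1})$, $(\ref{S2})$ and $(\ref{Lam})$ hold, and let $\nu>\Lambda$, $\nu\ne0$. There is $\delta_0\in(0,1]$ with the following property. Let $(X,u)$ be a state-control pair on a subinterval of $[0,T]$, such that the integral of $|u|/\omega(X)$ over each interval of length at most $1$ is at most $\delta_0$. Then, for $r\le s$ in that subinterval,
\begin{equation}\label{rob}
|\Psi(s,r)|\le Ke^{\nu(s-r)},\qquad\omega(X(s))\le Ke^{\nu^+(s-r)}\omega(X(r)).
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $N\ge1$ with $Me^{\Lambda N}\le\frac12e^{\nu N}$. Let $y=X(r)$ and $r\le s\le r+N$. The ratios of $\omega(X(s))$ and $\omega(\varphi(s;r,y))$ to $\omega(y)$ lie in $[K^{-1},K]$, because
$$\Big|\frac d{ds}\log\omega(X)\Big|\le L+\frac{L|u|}{\omega(X)}.$$
Therefore $\int_r^s|u|\le K\delta_0\omega(y)$, and $|X(s)-\varphi(s;r,y)|\le K\delta_0\omega(y)$. If $\delta_0$ is small, then $\omega\ge\omega(y)/K$ on the segment between these two points. By (\ref{S1}) and (\ref{S2}),
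$$\int_r^s\big|\BA(\tau)-A_x(\tau,\varphi(\tau;r,y))\big|\,d\tau\le K\delta_0,$$
and Gronwall's inequality gives $|\Psi(s,r)-\Phi(s;r,y)|\le K\delta_0$. Also, (\ref{Lam}) gives $|\varphi(r+N;r,y)|\le K+\frac12e^{\nu N}|y|$. Hence, for small $\delta_0$,
$$|\Psi(r+N,r)|\le e^{\nu N},\qquad\omega(X(r+N))\le K+e^{\nu N}\omega(X(r)).$$
Iterating these inequalities, and using $\nu\ne0$ to sum the geometric series, we obtain (\ref{rob}).
\end{proof}

\begin{theorem}\label{T:quad}
Let {\rm(H1)--(H2)} and $(\ref{Lam})$ hold, with either choice of $\omega$, and let $\nu>\Lambda$, $\nu\ne0$. There is $K=K(L,M,\Lambda,\nu)$ such that Problem {\rm(AQ)} is classically solvable whenever
$$\rho\ge Ke^{2\nu^+T}.$$
For such $\rho$, every extremal exists on $[0,T]$ and satisfies
\begin{equation}\label{Yall}
|Y(s)|\le Ke^{2\nu^+(T-s)}\omega(X(s)).
\end{equation}
In particular, if $\Lambda<0$, one weight serves for all horizons.
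\end{theorem}

\begin{proof}
If $\nu>0$, it is enough to work under the assumption $\rho\ge K(1+T)e^{2\nu T}$, since $\nu$ can be decreased slightly.

Fix an extremal. For $\rho$ large we have $|u(T)|<\delta_0\omega(\xi)$. Consider the largest interval ending at $T$ on which the extremal exists and $|u|<\delta_0\omega(X)$. On this interval Lemma \ref{L:rob} applies, and $|Q_x+\sigma_x^Tu|\le2L\omega(X)$. Inserting (\ref{rob}) into
$$Y(r)=\Psi(T,r)^TG_x(\xi)+\int_r^T\Psi(s,r)^T(Q_x+\sigma_x^Tu)\,ds,$$
we get (\ref{Yall}). Therefore $|u|\le K\rho^{-1}e^{2\nu^+T}\omega(X)\le\frac12\delta_0\omega(X)$, by the choice of $\rho$. Moreover $|\dot X|\le2L(1+|X|)$, so $X$ and $Y$ remain bounded. The interval must then be all of $[0,T]$, and $1+|\xi|\le e^{2LT}(1+|X(t;\xi)|)$.

By (H1), (H2) and (\ref{Yall}),
$$|\BC(s)|\le Ke^{2\nu^+(T-s)},\qquad\BA_1(s)\ge-Ke^{2\nu^+(T-s)}I.$$
For $t<T$ and $v\in L^2(t,T;\dbR^m)$, (\ref{rob}) gives $|X_1(s)|\le K\int_t^se^{\nu(s-r)}|v(r)|dr$. If $\nu<0$, then $\|X_1\|_2+|X_1(T)|\le K\|v\|_2$, and (\ref{J3}) gives $\cI(v)\ge(\rho-K)\|v\|_2^2$. If $\nu>0$, then $|X_1(s)|\le Ke^{\nu s}\|v\|_2$, and
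\begin{align*}
\cI(v)&\ge\rho\|v\|_2^2-Ke^{2\nu T}\|v\|_2\int_t^Te^{-\nu s}|v(s)|ds-K(1+T)e^{2\nu T}\|v\|_2^2\\
&\ge\big[\rho-K(1+T)e^{2\nu T}\big]\|v\|_2^2 .
\end{align*}
In both cases $\cI$ is positive definite. Lemma \ref{L:jac}(i) and Proposition \ref{P:suff} now apply.
\end{proof}

\section{Lipschitz Costs.}

The rate $\Lambda$ takes all directions into account, including those that the control cannot excite. We now remove their influence, as far as the smoothness of the system permits. For an integer $k\ge2$, we introduce the following hypothesis.

\medskip

{\bf(H3)$_k$} We have $\omega\equiv1$. The $x$-derivatives of $A$ and $b$ of orders $1,\dots,k$ exist, are continuous, and are bounded by $L$.

\medskip

\subsection{Derivatives of the state with respect to the control.}

For a $C^j$ map $F$ on a Banach space, let $\|D^jF(u)\|=\sup_{\|v\|\le1}|D^jF(u)[v,\dots,v]|$. By polarization, this is equivalent to the multilinear norm, with constants depending only on $j$. We need the following form of the Landau-Kolmogorov inequality.

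\begin{lemma}\label{L:LK}
Let $\cB$ be the closed ball of radius $\e$ about $0$ in a Banach space, and let $F$ be an $\dbR^n$-valued $C^k$ map on a neighborhood of $\cB$. If $|F|\le a$ and $\|D^kF\|\le Na\e^{-k}$ on $\cB$, then
$$\|D^jF\|\le K(1+N)^{j/k}a\e^{-j}\quad\hbox{on }\cB,\qquad1\le j\le k,$$
where $K$ depends only on $k$.
\end{lemma}

\begin{proof}
Put $h=\e(1+N)^{-1/k}$, so that $\|D^kF\|\le ah^{-k}$. For $u\in\cB$, let $u_0=(1-h/\e)u$. The closed ball of radius $h$ about $u_0$ contains $u$ and lies in $\cB$. If $\|v\|\le1$, the function $z\mapsto F(u_0+zhv)$ differs on $[-1,1]$ by at most $a$ from its Taylor polynomial of degree $k-1$. This polynomial is bounded by $2a$ on $[-1,1]$, so its coefficients are bounded by $Ka$. Hence $\|D^jF(u_0)\|\le Kah^{-j}$ for $j<k$. Taylor's formula for $D^jF$ about $u_0$ gives the same bound at $u$.
\end{proof}

Let $\gamma:[0,T]\to[1,\infty)$ be continuous and nondecreasing, with
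\begin{equation}\label{gam}
|\Phi(s;t,x)b(t,x)|\le\gamma(s-t),\qquad0\le t\le s\le T,\quad x\in\dbR^n.
\end{equation}
Let $\nu>\Lambda$, and let $\theta:[0,T]\to(0,1]$ be continuous and nonincreasing, such that
\begin{equation}\label{theta}
\gamma\theta\le1,\qquad\tau\mapsto e^{-\nu\tau}\gamma(\tau)\theta(\tau)^{1-k}\ \hbox{ is nondecreasing}.
\end{equation}
In the next two propositions the constants depend only on $k,L,M,\Lambda,\nu$. They do not depend on $T$, $\gamma$ or $\theta$. The following estimate is the key step of the paper.

\begin{proposition}\label{P:key}
Let $(\ref{S1})$, {\rm(H3)}$_k$, $(\ref{Lam})$, $(\ref{gam})$ and $(\ref{theta})$ hold. Regard $X(s;t,x,u)$ as a function of $u\in L^1(t,T;\dbR^m)$. There are $\delta\in(0,1]$ and $K$ such that, for all $x$, all $t\le s\le T$ and all $u$ with $\|u\|_1\le\delta\theta(s-t)$,
$$\|D_u^jX(s;t,x,u)\|\le K\gamma(s-t)\,\theta(s-t)^{1-j},\qquad1\le j\le k.$$
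\end{proposition}

\begin{proof}
Fix $(t,x)$ and put $F_s(u)=X(s;t,x,u)-\varphi(s;t,x)$. The implicit function theorem, applied to the integral form of the state equation, shows that $F_s$ is $C^k$ on $L^1$. Integrating the derivative of $r\mapsto\varphi(s;r,X(r))$ gives Alekseev's formula
$$F_s(u)=\int_t^s\Phi(s;r,X(r))\,b(r,X(r))\,u(r)\,dr.$$
Only the Jacobian of the uncontrolled flow appears here. So, for every $u$,
\begin{equation}\label{C0}
|F_s(u)|\le\gamma(s-t)\|u\|_1 .
\end{equation}

Fix $\nu'\in(\Lambda,\nu)$ with $\nu'\ne0$, and let $\delta_0$ be given by Lemma \ref{L:rob} for $\nu'$. For $\delta\in(0,\delta_0]$ to be chosen, set
$$\e(s)=\delta\theta(s-t),\qquad a(s)=\gamma(s-t)\e(s),\qquad E(s)=a(s)\e(s)^{-k}.$$
By (\ref{theta}) and $\gamma\ge1$,
\begin{equation}\label{aE}
\e(s)\le a(s)\le\delta,\qquad E(r)\le e^{-\nu(s-r)}E(s)\quad\hbox{for }r\le s.
\end{equation}
Define
$$N=\sup\Big\{\frac{\|D^kF_s(u)\|}{E(s)}:\ s\in[t,T],\ \|u\|_1\le\e(s)\Big\}.$$
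For fixed $T$, Gronwall's inequality bounds the derivatives of $F_s$ up to order $k$ on the unit ball of $L^1$, uniformly in $s$. So $N<\infty$. We shall show that $N\le1$ when $\delta$ is small. Until $\delta$ is chosen, the constants are independent of it.

Take $s\in[t,T]$, $\|u\|_1\le\e(s)$ and $\|v\|_1\le1$, and let $X_j(r)=D^jF_r(u)[v,\dots,v]$. For $r\le s$ we have $\|u\|_1\le\e(r)$. By (\ref{C0}) and Lemma \ref{L:LK},
\begin{equation}\label{Xj}
|X_j(r)|\le K(1+N)^{j/k}a(r)\e(r)^{-j},\qquad1\le j\le k,\quad t\le r\le s.
\end{equation}
Differentiating the state equation $k$ times in the direction $v$, we get $\dot X_k=\BA X_k+g$ and $X_k(t)=0$. Here $g$ is a linear combination, with coefficients depending only on $k$, of terms of two kinds, in which all $j_i\ge1$:
$$\begin{array}{ll}
D_x^\ell(A+bu)[X_{j_1},\dots,X_{j_\ell}],&\quad\ell\ge2,\quad j_1+\dots+j_\ell=k;\\[1mm]
D_x^\ell(bv)[X_{j_1},\dots,X_{j_\ell}],&\quad\ell\ge1,\quad j_1+\dots+j_\ell=k-1.
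\end{array}$$
By (\ref{Xj}) and $a\le1$, a term of the first kind is at most $K(1+N)(1+|u|)a^2\e^{-k}$, and a term of the second kind is at most $K(1+N)|v|\,a\e^{1-k}$. Note that both bounds are linear in $N$. By (\ref{aE}),
$$|g(r)|\le K\delta(1+N)E(r)\big(1+|u(r)|+|v(r)|\big).$$
Since $\|u\|_1\le\delta_0$, Lemma \ref{L:rob} gives $|\Psi(s,r)|\le Ke^{\nu'(s-r)}$. Using (\ref{aE}) again,
$$|X_k(s)|\le K\delta(1+N)E(s)\int_t^se^{-(\nu-\nu')(s-r)}\big(1+|u|+|v|\big)dr\le K_1\delta(1+N)E(s).$$
Thus $N\le K_1\delta(1+N)$. We choose $\delta$ so that $K_1\delta\le\frac12$, and obtain $N\le1$. Then (\ref{Xj}) with $r=s$ is the assertion.
\end{proof}

\subsection{Classical solvability.}

\begin{proposition}\label{P:lip}
Let {\rm(H1)}, {\rm(H2)}, {\rm(H3)}$_k$, $(\ref{Lam})$, $(\ref{gam})$ and $(\ref{theta})$ hold. There is $K$ such that Problem {\rm(AQ)} is classically solvable whenever
\begin{equation}\label{rhoL}
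\rho\ge K(1+T)^2\,\frac{\gamma(T)}{\theta(T)}\,.
\end{equation}
\end{proposition}

\begin{proof}
Write $\bar\gamma=\gamma(T)$ and $\bar\theta=\theta(T)$. Suppose that an extremal exists on $[t,T]$ and that $\|u\|_{L^1(t,T)}\le\delta\bar\theta$. By Proposition \ref{P:key} and monotonicity, for all $v$ and all $s\in[t,T]$,
\begin{equation}\label{X12}
|X_1(s)|\le K\bar\gamma\|v\|_1,\qquad|X_2(s)|\le K\bar\gamma\bar\theta^{-1}\|v\|_1^2 .
\end{equation}
Since $u$ is a critical point, we have $J'(u)=0$. So (\ref{J1}), (\ref{X12}) and $\|u\|_1\le1$ give $\rho\|u\|_2^2\le K(1+T)\bar\gamma\|u\|_1$. As $\|u\|_1^2\le T\|u\|_2^2$, we get
$$\|u\|_1\le K(1+T)^2\bar\gamma/\rho\le\tfrac12\delta\bar\theta,$$
provided that the constant in (\ref{rhoL}) is large. The function $t\mapsto\|u\|_{L^1(t,T)}$ is continuous and vanishes at $T$. Hence this bound holds on the whole interval of existence. By Gronwall's inequality, $X$ is then bounded, and by (\ref{adj}) so is $Y$. The extremal therefore exists on $[0,T]$, and $|\xi|\le e^{LT}(|X(t;\xi)|+LT+L)$.

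Finally, we insert (\ref{X12}) into (\ref{J2}). Since $\bar\gamma\le\bar\gamma^2\le\bar\gamma/\bar\theta$,
$$\cI(v)\ge\rho\|v\|_2^2-K(1+T)\frac{\bar\gamma}{\bar\theta}\|v\|_1^2\ge\Big[\rho-K(1+T)^2\frac{\bar\gamma}{\bar\theta}\Big]\|v\|_2^2 .$$
We conclude by Lemma \ref{L:jac}(i) and Proposition \ref{P:suff}.
\end{proof}

\begin{theorem}\label{T:k}
Let {\rm(H1)}, {\rm(H2)} and {\rm(H3)}$_k$ hold. Suppose that $0\le\lambda\le\Lambda$ and that, for $0\le t\le s\le T$ and $x\in\dbR^n$,
$$|\Phi(s;t,x)|\le Me^{\Lambda(s-t)},\qquad|\Phi(s;t,x)b(t,x)|\le Me^{\lambda(s-t)}.$$
Let $\beta$ be given by $(\ref{beta})$. For every $\eta>0$ there is $K=K(k,L,M,\Lambda,\eta)$ such that Problem {\rm(AQ)} is classically solvable whenever $\rho\ge Ke^{(\beta+\eta)T}$.
\end{theorem}

\begin{proof}
Take $\nu=\Lambda+\eta/2$ and $\kappa=\max\{\lambda,(\nu-\lambda)/(k-1)\}$, and let $\gamma(\tau)=Me^{\lambda\tau}$ and $\theta(\tau)=M^{-1}e^{-\kappa\tau}$. Then (\ref{theta}) holds, because $\kappa\ge\lambda$ and $\lambda+(k-1)\kappa\ge\nu$. Since $\lambda+\kappa\le\beta+\eta/2$, Proposition \ref{P:lip} gives the result.
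\end{proof}

For $k=2$ the exponent is $\max\{2\lambda,\Lambda\}$. It equals $2\lambda$ as soon as $k\lambda\ge\Lambda$.

\section{The Critical Weight.}

Let $A,B,R$ now be given on $[0,\infty)\times\dbR^n$, and let (\ref{S1}) and (\ref{S2}) hold there for a fixed choice of $\omega$. We call a $C^2$ triple $(Q,S,G)$ a {\it normalized cost} if (\ref{C1}) and (\ref{C2}) hold with $L=1$. The {\it critical weight} $\rho^*(T)$ is the infimum of all $\rho_0>0$ such that Problem (AQ) is classically solvable for every $\rho\ge\rho_0$, every horizon $T'\le T$ and every normalized cost. It is finite by Theorem \ref{T:quad}.

Along the uncontrolled trajectory $y(r)=\varphi(r;s,\xi)$, put
\begin{equation}\label{f}
f(r)=\Phi(s;r,y(r))\,b(r,y(r)),\qquad\cW(t,s,\xi)=\int_t^sf(r)f(r)^Tdr.
\end{equation}
The integrand equals $\Phi BR^{-1}B^T\Phi^T$, so $\cW$ is the controllability Gramian of the linearized system. We set
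$$W(T)=\sup\big\{|\cW(0,s,\xi)|:\ 0<s\le T,\ \xi\in\dbR^n\big\}.$$

\begin{proposition}\label{P:low}
For either choice of $\omega$, we have $\rho^*(T)\ge W(T)$. More precisely, let $0<\rho\le|\cW(0,T,\xi)|$, and let $e$ be a unit eigenvector for the largest eigenvalue of $\cW(0,T,\xi)$. Then $(\ref{QR})$ has no $C^1$ solution for the normalized cost
$$Q=0,\qquad S=0,\qquad G(x)=\cos\lan e,x-\xi\ran .$$
\end{proposition}

\begin{proof}
The extremal ending at $\xi$ has $Y=0$ and $u=0$. Along it $\BA_1=0$ and $\BC=0$, and $G_{xx}(\xi)=-ee^T$. In (\ref{jac}) we therefore have $\Pi(r)=-\Psi(T,r)^Tee^T\zeta$ and $v=\rho^{-1}f^Tee^T\zeta$. Variation of constants gives
$$\Psi(T,t)X_\xi(t;\xi)=I-\rho^{-1}\cW(t,T,\xi)ee^T .$$
The determinant of the right side is $1-\rho^{-1}\lan\cW(t,T,\xi)e,e\ran$. It equals $1$ at $t=T$ and is nonpositive at $t=0$, so it vanishes somewhere. Lemma \ref{L:nec} rules out a $C^1$ solution. Applying this on every horizon $s\le T$ gives $\rho^*(T)\ge W(T)$.
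\end{proof}

For the converse, define the iterated brackets of $b$ with the drift, column by column, by
$$b_0=b,\qquad b_{j+1}=(b_j)_t+(b_j)_xA-A_xb_j .$$

{\bf(H4)} The maps $A$ and $b$ are $C^\infty$. Each of their $x$-derivatives of positive order, and each $b_j$, is bounded on $[0,\infty)\times\dbR^n$.

\medskip

This holds if $A$ and $b$ are bounded together with all their derivatives. It also holds for linear systems with constant coefficients and for their smooth, autonomous, compactly supported perturbations. We can now state the main result.

\begin{theorem}\label{T:gram}
Let $\omega\equiv1$, and let $(\ref{S1})$ and {\rm(H4)} hold on $[0,\infty)\times\dbR^n$. For every $\eta>0$ there is $K_\eta$, depending only on $\eta$, $n$ and the bounds in these hypotheses, such that
\begin{equation}\label{law}
W(T)\le\rho^*(T)\le K_\eta e^{\eta T}\big(1+W(T)\big),\qquad T>0.
\end{equation}
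\end{theorem}

\begin{proof}
Only the upper bound remains to be proved. Put $\Lambda=\sup|A_x|$, $M=1$ and $\nu=\Lambda+1$, and fix $k\ge2$. The constants below depend on $k$, but $\Lambda$ and $\nu$ do not. Let
$$\Gamma=\max\Big\{1,\ \sup_{0\le t\le s\le T,\ x\in\dbR^n}|\Phi(s;t,x)b(t,x)|\Big\}.$$
The functions $\gamma\equiv\Gamma$ and $\theta(\tau)=\Gamma^{-1}e^{-\nu\tau/(k-1)}$ satisfy (\ref{gam}) and (\ref{theta}). Proposition \ref{P:lip}, applied on each horizon $T'\le T$, gives
\begin{equation}\label{rG}
\rho^*(T)\le K(1+T)^2e^{\nu T/(k-1)}\Gamma^2 .
\end{equation}

It remains to compare $\Gamma$ with $W(T)$. Given $t\le s\le T$ and $x$, let $\xi=\varphi(s;t,x)$ and define $f$ on $[0,s]$ by (\ref{f}). Then $f(t)=\Phi(s;t,x)b(t,x)$, and by induction
$$f^{(j)}(r)=\Phi(s;r,y(r))\,b_j(r,y(r)).$$
In particular, $|f^{(k)}|\le Ke^{\Lambda T}$. If $s\le1$, then $|f(t)|\le K$. Otherwise, choose an interval $\Delta\subseteq[0,s]$ of length $h=e^{-\Lambda T/k}$ that contains $t$. On $\Delta$, the function $f$ differs by at most $Ke^{\Lambda T}h^k=K$ from its Taylor polynomial $p$ of degree $k-1$ at $t$. Equivalence of norms on polynomials gives $|p(t)|\le Kh^{-1/2}\|p\|_{L^2(\Delta)}$. Since $\int_0^s|f|^2dr\le{\rm tr}\,\cW(0,s,\xi)\le nW(T)$, we obtain
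$$\Gamma^2\le Ke^{\Lambda T/k}\big(1+W(T)\big).$$
Insert this into (\ref{rG}), and take $k$ so large that $\nu/(k-1)+\Lambda/k<\eta$.
\end{proof}

Under a controllability condition, the exponential rate is determined for $C^2$ systems and for costs of quadratic growth as well. For an autonomous system, the function $\mu(\tau)=\sup_x|\Phi(\tau;0,x)|$ is submultiplicative. So the limit
$$\Lambda_0=\lim_{\tau\to\infty}\tau^{-1}\log\mu(\tau)=\inf_{\tau>0}\tau^{-1}\log\mu(\tau)$$
exists.

\begin{corollary}\label{C:auto}
Let the system be autonomous and satisfy $(\ref{S1})$ and $(\ref{S2})$, with either choice of $\omega$. Suppose that $\cW(0,1,\xi)\ge cI$ for some $c>0$ and all $\xi$. Then
$$\lim_{T\to\infty}\frac{\log\rho^*(T)}T=2\Lambda_0^+,$$
and $\rho^*$ is bounded if and only if $\Lambda_0<0$.
\end{corollary}

\begin{proof}
Estimate (\ref{Lam}) holds for every $\Lambda>\Lambda_0$, with $M$ independent of $T$. So Theorem \ref{T:quad} gives the upper bound on the rate, and the boundedness of $\rho^*$ when $\Lambda_0<0$.

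Along an uncontrolled trajectory, splitting the integral into unit intervals gives $\cW(0,N,\xi)\ge c\sum_{j=1}^N\Psi(N,j)\Psi(N,j)^T$ for every integer $N\ge1$. Taking traces and using Proposition \ref{P:low},
\begin{equation}\label{sum}
\sum_{j=1}^N|\Psi(N,j)|^2\le\frac nc\,\rho^*(N).
\end{equation}
The terms $j=N$ and $j=1$ show that $\frac nc\rho^*(N)\ge\max\{1,\mu(N-1)^2\}\ge e^{2\Lambda_0^+(N-1)}$. Since $\rho^*$ is nondecreasing, the limit follows.

If $\rho^*$ is bounded, the same inequality shows that $\mu$ is bounded on the integers. We finish with the usual argument of Datko type. By (\ref{sum}),
$$N|\Psi(N,1)|^2\le\sum_{j=1}^N|\Psi(N,j)|^2\mu(j-1)^2\le K.$$
So $\mu(N-1)<1$ for large $N$, and $\Lambda_0<0$.
\end{proof}

For such a system with $\Lambda_0>0$, a weight $\rho$ thus guarantees classical solvability for all normalized costs up to the horizon $(1+o(1))\log\rho/(2\Lambda_0)$ as $\rho\to\infty$, and no further. We end the section by showing that the losses in Theorems \ref{T:k} and \ref{T:gram} do occur.

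\begin{example}\label{E:sharp}
Let $\Lambda>0$, $0\le\lambda\le\Lambda$, $T\ge1$ and $q\ge1$, and put $\alpha=q^{-1}e^{(\lambda-\Lambda)T}$. With superscripts denoting components, consider
$$\dot X^1=u,\qquad\dot X^2=\Lambda X^2+\alpha\cos(qX^1),\qquad J=\frac\rho2\int_t^T|u|^2ds+\sin X^2(T).$$
The cost is normalized. We have $|A(t,0)|\le1$ and $|A_x|\le\Lambda+1$, and
\begin{equation}\label{exd}
|D_x^jA|\le e^{(\lambda-\Lambda)T}q^{j-1},\qquad j\ge2.
\end{equation}
For $\tau=s-t\le T$, the matrix $\Phi$ is lower triangular with diagonal entries $1$ and $e^{\Lambda\tau}$. Its remaining entry is at most $\alpha qe^{\Lambda\tau}/\Lambda\le e^{\lambda\tau}/\Lambda$ in modulus. So the growth conditions of Theorem \ref{T:k} hold with $M=2+1/\Lambda$.

The extremal ending at $\xi=0$ has $X^1=Y^1=u=0$ and $Y^2(s)=e^{\Lambda(T-s)}$. The solution of (\ref{jac}) with $\zeta=(1,0)^T$ has $Z^2=0$ and
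$$\ddot Z^1+\rho^{-1}q\,e^{\lambda T-\Lambda s}Z^1=0.$$
If the coefficient is at least $\pi^2$ on $[0,1]$, then $Z^1$ vanishes somewhere in $[0,1]$, by Sturm's comparison theorem. By Lemma \ref{L:nec}, equation (\ref{QR}) therefore has no $C^1$ solution when
\begin{equation}\label{exr}
\rho\le\pi^{-2}e^{-\Lambda}q\,e^{\lambda T}.
\end{equation}

First take $q=e^{(\Lambda-\lambda)T/(k-1)}$. By (\ref{exd}), the hypotheses of Theorem \ref{T:k} hold with $L$ and $M$ independent of $T$. By (\ref{exr}), the exponent in that theorem cannot be less than $\lambda+(\Lambda-\lambda)/(k-1)$. It cannot be less than $2\lambda$ either, by Proposition \ref{P:low} for the scalar system $\dot X=\lambda X+u$. (This also covers $\Lambda=0$.) Hence $\beta$ is optimal.

Next take $\lambda=0$ and $q=q(T)$, where $q(\cdot)\ge1$ is any continuous function with $\log q(T)=o(T)$. Each bound in (\ref{exd}) is then uniform in $T$. So are the bounds on the brackets
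$$b_j=(-\Lambda)^{j-1}\big(0,\ \alpha q\sin(qx^1)\big)^T,\qquad j\ge1.$$
For these systems $W(T)\le M^2T$, whereas $\rho^*(T)\ge\pi^{-2}e^{-\Lambda}q(T)$. Thus no fixed subexponential function of $T$ can replace $e^{\eta T}$ in (\ref{law}), if the constant is to depend only on $n$ and the bounds in the hypotheses.
\end{example}

\section{Concluding Remarks.}

Within our hypotheses, the questions of \cite{WY} have the following answers. The quasi-Riccati equation is not always solvable: it fails for a cosine terminal cost as soon as the weight does not exceed the norm of a Gramian. For coercive costs, the adjoint estimate always holds along optimal trajectories, but not along all extremals. State dependence of $B$ and $R$ is allowed, and under (H1)--(H2) a large enough weight gives classical solvability on every horizon. The critical weight refers to the worst normalized cost, and a particular cost may need much less. Two problems are not settled here.

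\medskip

(i) For costs of quadratic growth, we have found the exact exponential rate only under the controllability condition of Corollary \ref{C:auto}. Without it, the growth of the state itself enters the adjoint equation. Which quantity then takes the place of $W(T)$?

\medskip

(ii) The systems in Example \ref{E:sharp} depend on $T$. For a single autonomous analytic system, can the factor $e^{\eta T}$ in (\ref{law}) be replaced by a power of $T$?

\begin{thebibliography}{99}

\bibitem{Al} V. M. Alekseev, {\it An estimate for the perturbations of the solutions of ordinary differential equations}, Vestnik Moskov. Univ. Ser. I Mat. Mekh. (1961), no. 2, 28--36.

\bibitem{BM} M. Bansil and A. R. M\'esz\'aros, {\it On classical solutions and canonical transformations for Hamilton-Jacobi-Bellman equations}, arXiv:2403.05412.

\bibitem{CFS} P. Cannarsa, H. Frankowska and T. Scarinci, {\it Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control}, SIAM J. Control Optim., 53 (2015), 3642--3672.

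\bibitem{CS} P. Cannarsa and C. Sinestrari, {\it Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

\bibitem{CF} N. Caroff and H. Frankowska, {\it Conjugate points and shocks in nonlinear optimal control}, Trans. Amer. Math. Soc., 348 (1996), 3133--3153.

\bibitem{Go} W. B. Gordon, {\it On the diffeomorphisms of Euclidean space}, Amer. Math. Monthly, 79 (1972), 755--759.

\bibitem{Kl} W. Klingenberg, {\it Contributions to Riemannian geometry in the large}, Ann. of Math., 69 (1959), 654--666.

\bibitem{PVT} C. Pires, R. Vautard and O. Talagrand, {\it On extending the limits of variational assimilation in nonlinear chaotic systems}, Tellus A, 48 (1996), 96--121.

\bibitem{SB} K. D. Smith and F. Bullo, {\it Contractivity of the method of successive approximations for optimal control}, arXiv:2209.10046.

\bibitem{WY} Y. Wang and J. Yong, {\it A deterministic affine-quadratic optimal control problem}, arXiv:1305.3559 (2013). Statements are numbered as in this version.

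\bibitem{Yo} Y. Yomdin, {\it Volume growth and entropy}, Israel J. Math., 57 (1987), 285--300.

\bibitem{You} Y. You, {\it A nonquadratic Bolza problem and a quasi-Riccati equation for distributed parameter systems}, SIAM J. Control Optim., 25 (1987), 905--920.

\end{thebibliography}

\end{document}
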